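\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\dist}{\mathrm{dist}}

\title{Constrained Bi-Level Optimization: Growing Proximal Parameters
and the Optimal Hessian-free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the deterministic first-order complexity of the proximal Lagrangian value function approach to Bi-Level Optimization (BLO) with a convex lower level and coupled constraints. The approach is due to Yao, Yu, Zeng and Zhang. Their algorithm reaches stationarity $\epsilon$ and lower-level gap $\delta$ in $O(\epsilon^{-2}\delta^{-2})$ iterations, provided that the penalty values stay bounded along the run. We show that when the proximal parameter may be as large as $\Gamma\in[1,\infty]$, the optimal complexity is
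\[
\Theta\big(\epsilon^{-2}(\delta^{-1}\Gamma^{-1/2}+\delta^{-3/4})\big).
\]
For $\delta=\epsilon$, the earlier bound $\epsilon^{-4}$ improves to $\epsilon^{-3}$ with a fixed proximal parameter, and to $\epsilon^{-11/4}$ with a growing one. The upper bound is attained by a Hessian-free algorithm with no inner loop, and it needs no hypothesis on the iterates, no strong convexity and no second derivatives. The lower bound holds for every deterministic first-order algorithm and every choice of penalty parameter.
\end{abstract}

\section{Introduction}

Our subject is the constrained Bi-Level Optimization (BLO) problem
\begin{equation}\label{blo}
\min_{x\in X,\,y\in Y}F(x,y)\quad\text{s.t.}\quad
y\in S(x):=\operatorname*{argmin}_{\theta\in Y}\{f(x,\theta)\mid g(x,\theta)\le0\}.
\end{equation}
The sets $X\subseteq\R^{n_x}$ and $Y\subseteq\R^{n_y}$ are closed and convex. The upper-level (UL) objective $F$, the lower-level (LL) objective $f$ and the constraint map $g$, with values in $\R^{n_g}$, have Lipschitz derivatives. The LL problem is convex and may have many solutions.

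Yao, Yu, Zeng and Zhang \cite{yao} replace the condition $y\in S(x)$ by a smooth gap constraint, built from a proximal Lagrangian value function with parameter $\gamma=(\gamma_1,\gamma_2)$. Their single-loop algorithm LV-HBA penalizes this gap. For $p\in(0,1/2)$ and a fixed, sufficiently small $\gamma_1$, their Theorem~3.1 gives, after $K$ iterations,
\begin{equation}\label{old}
\text{best stationarity residual}=O(K^{-(1-2p)/2}),\qquad \text{last gap}=O(K^{-p}).
\end{equation}
The second estimate assumes that the penalized objective is bounded along the iterates, and the two estimates may concern different points. Making both at most $\epsilon$ takes $O(\epsilon^{-4})$ iterations. Later methods based on proximal gaps have the same exponent \cite{gaffa,meha}, or reach $\widetilde O(\epsilon^{-3})$ for a fixed relaxation of the constraint \cite{ivsp}. All of them keep the proximal parameter fixed. This raises the question:
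{\it What is the best possible rate for this reformulation, and how does it depend on the proximal parameter?}

\begin{table}[t]
\caption{First-order methods for proximal gap reformulations, with all tolerances equal to $\epsilon$. Each row refers to the reformulation used in that paper. MEHA and IVSP allow weakly convex LL objectives, and BiC-GAFFA does not project onto the coupled constraints.}
\label{tab}
\centering\small
\begin{tabular}{lcccc}
\toprule
Method & Coupled $g$ & $\gamma_1$ & Feasibility rests on & Complexity\\
\midrule
LV-HBA \cite{yao} & yes & fixed & bounded penalty values & $O(\epsilon^{-4})$\\
BiC-GAFFA \cite{gaffa} & yes & fixed & bounded penalty values & $O(\epsilon^{-4})$\\
MEHA \cite{meha} & no & fixed & bounded penalty values & $O(\epsilon^{-4})$\\
IVSP \cite{ivsp} & no & fixed & qualified fixed relaxation & $\widetilde O(\epsilon^{-3})$\\
\midrule
This paper & yes & fixed & Assumption \ref{a4} & $\Theta(\epsilon^{-3})$\\
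This paper & yes & growing & Assumptions \ref{a4}, \ref{a5} & $\Theta(\epsilon^{-11/4})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}

The answer rests on a trade-off. LL convexity makes the reformulation smooth for every $\gamma_1>0$. At a nearly stationary point of the problem with penalty parameter $c$, and with bounded penalty value, the LL optimality residual is $O(c^{-1}+(c\gamma_1)^{-1/2})$. Such a point can be computed in $O(c\sqrt{\gamma_1}\,\epsilon^{-2})$ steps. As long as $\gamma_1\le c$, the two parameters therefore improve feasibility equally, and $\gamma_1$ is the cheaper one to increase. Our results are as follows; see also Table~\ref{tab}.

\begin{itemize}
\item We give an accelerated algorithm that works for all $\gamma_1,\gamma_2>0$. For fixed $\gamma$, with exactly the measures of \cite{yao}, it improves \eqref{old} to $O(K^{-(1-p)/2})$ and $O(K^{-p})$ for all $p\in(0,1)$. Both bounds hold at one computed point. The hypothesis on the iterates is replaced by solvability of the LL problem, with a multiplier, at a single $x$.
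\item With $\gamma_1$ growing, the rates become $O(K^{-(4-3p)/8})$ and $O(K^{-p})$ for all $p\in(0,4/3)$. Here the stationarity residual is evaluated at the $\gamma$ used by the algorithm, while the gap is still measured with a fixed proximal parameter. This part also asks that $\nabla_yF$ be bounded on sublevel sets of $F$, which is automatic if $Y=\R^{n_y}$ or if $X\times Y$ is bounded.
\item We prove a matching lower bound for all small $\epsilon,\delta$ and every cap $\Gamma\ge1$ on $\gamma_1$. In particular, both pairs of rates are optimal, and no deterministic first-order method attains the second pair with a bounded proximal parameter.
\end{itemize}

\subsection{Related Work}

{\bf Reformulations and algorithms for BLO.}
The Moreau envelope reformulation was introduced in \cite{gao} and underlies \cite{yao,meha,ivsp}. Lu and Mei \cite{lumei,smo} penalize the ordinary value function and obtain $\widetilde O(\epsilon^{-7})$ for constrained convex LL problems. Shen et al.\ \cite{shen} reduce this to $\widetilde O(\epsilon^{-4})$ under Slater's condition. These papers use a different KKT notion (see Remark~\ref{valuegap}). They also solve the LL problem once to initialize, and add a small strongly concave term with a fixed center. Both devices are precedents for ours. For strongly convex LL problems with linear constraints, see \cite{sflcb}.

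{\bf Minimax optimization.}
The $\sqrt\kappa$ dependence on the condition number in nonconvex--strongly concave problems is known \cite{ljj,zygkh}, and single-loop accelerated minimax methods appear in \cite{zx,zxs}. We do not claim this dependence as new. Our iteration combines the pointwise conjugation of Kovalev and Gasnikov \cite{kg}, the relative-error acceleration of Monteiro and Svaiter \cite{ms}, and the slowly moving proximal center of \cite{zxsl}. We analyze it in full, because we need the exact residual of \cite{yao} and a bound on the penalty value, on unbounded sets and without logarithmic losses.

{\bf Lower bounds.}
We use zero-chains, the link function and the rotation argument of Carmon et al.\ \cite{carmon}. Inserting quadratic paths between nonconvex links comes from \cite{ltzj,zygkh}, and encoding a chain in a scalar LL solution comes from \cite{kkl}. Lower bounds for the hypergradient of strongly convex BLO are proved in \cite{ji,cjz}. The new element in our construction is a splitting of the chain into a slowly varying part and a small part that oscillates in $y$. It keeps $f$ convex in $y$ and works for all $c$ and all $\gamma_1\le\Gamma$ at once.

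\section{Proximal Lagrangian Approach with a Growing Parameter}

Assumptions \ref{a1}--\ref{a3} below are in force throughout. We write $\cN_\Omega$ for the normal cone of a convex set $\Omega$, and set
\[
\cL(x,y,\lambda):=f(x,y)+\lambda^\top g(x,y),\qquad C:=\{(x,y)\in X\times Y\mid g(x,y)\le0\}.
\]
Further, $C(x):=\{y\mid(x,y)\in C\}$, $Z:=[0,r]^{n_g}$ for a fixed $r>0$, and $C_Z:=\max_{z\in Z}\|z\|$.

\subsection{Reformulation and Approximate Solutions}

The truncated proximal Lagrangian value function of \cite{yao} is
\begin{equation}\label{v}
v_{\gamma,r}(x,y,z):=\min_{\theta\in Y}\max_{\lambda\in Z}\Big\{\cL(x,\theta,\lambda)+\frac{\|\theta-y\|^2}{2\gamma_1}-\frac{\|\lambda-z\|^2}{2\gamma_2}\Big\}.
\end{equation}
Their reformulation minimizes $F$ over $C\times Z$ subject to $G_\gamma:=f-v_{\gamma,r}\le0$. For every $\gamma$, its feasible points are the triples with $y\in S(x)$ and $z\in Z$ an LL multiplier \cite[Appendix A.3]{yao}. Changing $\gamma$ thus does not change the problem being solved. Their stationarity measure is
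\begin{equation}\label{R}
R_{c,\gamma}(x,y,z):=\dist\big(0,\,(\nabla F(x,y),0)+c\nabla G_\gamma(x,y,z)+\cN_{C\times Z}(x,y,z)\big).
\end{equation}
To compare different values of $\gamma$, we need feasibility measures that do not depend on $\gamma$. We use the Moreau gap of \cite{gao} with parameter one, and the LL optimality residual:
\begin{align*}
\cG(x,y)&:=f(x,y)-\min_{\theta\in C(x)}\big\{f(x,\theta)+\tfrac12\|\theta-y\|^2\big\},\\
\varrho(x,y)&:=\dist\big(0,\nabla_yf(x,y)+\cN_{C(x)}(y)\big).
\end{align*}

\begin{definition}
A point $(x,y,z)\in C\times Z$, together with parameters $c\ge0$ and $\gamma_1,\gamma_2>0$, is an \emph{$(\epsilon,\delta)$-solution} if $R_{c,\gamma}(x,y,z)\le\epsilon$ and $\cG(x,y)\le\delta$.
\end{definition}

\subsection{Gradient Formula and Lower-Level Optimality}

The analysis in \cite{yao} takes $\gamma_1$ below the inverse weak convexity constant of $f$. The next lemma, proved in Appendix~\ref{pfkey}, has no such restriction. Part (iii) is the source of the gain from a large $\gamma_1$.

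\begin{lemma}\label{key}
Let $\gamma_1,\gamma_2>0$ and $(x,y,z)\in C\times Z$. Then \eqref{v} has a unique saddle point $(\theta^*,\lambda^*)$, and the following hold.
\begin{enumerate}[(i)]
\item $\nabla v_{\gamma,r}(x,y,z)=\big(\nabla_x\cL(x,\theta^*,\lambda^*),\,(y-\theta^*)/\gamma_1,\,(\lambda^*-z)/\gamma_2\big)$.
\item $0\le\cG(x,y)\le\max\{1,1/\gamma_1\}\,G_\gamma(x,y,z)$ and $\cG(x,y)\le\frac12\varrho(x,y)^2$.
\item For every $c>0$,
\[
\varrho(x,y)\le\frac{\|\nabla_yF(x,y)\|+R_{c,\gamma}(x,y,z)}{c}+\sqrt{\frac{2G_\gamma(x,y,z)}{\gamma_1}}.
\]
\end{enumerate}
\end{lemma}

\begin{remark}
In the classical setting, an $(\epsilon,\delta)$-solution certifies the same thing for all $c$ and $\gamma$. Suppose that there are no constraints, $f$ is uniformly strongly convex in $y$, $\nabla^2f$ is Lipschitz and $\nabla_yF$ is bounded. Since $\cG\ge\|\nabla_yf\|^2/(2L_f+2)$, the point $y$ lies within $O(\sqrt\delta)$ of the LL solution, and so does its proximal point $\theta^*$. The residual vector is $(e_x,e_y)=\nabla F+c(\nabla f(x,y)-\nabla f(x,\theta^*))$. If $\bar H$ is the mean of $\nabla^2f(x,\cdot)$ on $[\theta^*,y]$, eliminating $c(y-\theta^*)$ gives
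\[
\nabla_xF-\bar H_{xy}\bar H_{yy}^{-1}\nabla_yF=e_x-\bar H_{xy}\bar H_{yy}^{-1}e_y.
\]
Hence the hypergradient at $x$ is $O(\epsilon+\sqrt\delta)$, with a constant independent of $c$ and $\gamma$.
\end{remark}

\subsection{The Proposed Algorithm}

Fix $c\ge1$ and $\gamma_1,\gamma_2>0$. With the constants of Section~\ref{assumptions}, put
\begin{equation}\label{par}
\begin{gathered}
\nu:=\max\big\{12(L_F+2L_f+C_ZL_g'+2/\gamma_1),\ 288\gamma_2L_g^2,\ 1/\gamma_2\big\},\\
t:=\sqrt{2\nu\gamma_2}\ge1,\qquad \kappa:=\nu\gamma_1\ge24,\qquad q:=\frac1{2\sqrt\kappa}.
\end{gathered}
\end{equation}
For fixed $\gamma_2$, the constant $\nu$ stays bounded as $\gamma_1\to\infty$. We rescale the multiplier as $\lambda=t\omega$ and group it with the minimization variables, $w:=(x,y,\omega)\in W:=C\times t^{-1}Z$. On $W\times Y$ define
\begin{equation}\label{Phi}
\begin{aligned}
\Phi(w,\theta)&:=\frac{F(x,y)-\underline F}{c}+f(x,y)-\cL(x,\theta,t\omega)-\frac{\|\theta-y\|^2}{2\gamma_1},\\
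H_u(w,\theta)&:=\Phi(w,\theta)+\nu\|w-u\|^2 .
\end{aligned}
\end{equation}
The last block $u_\omega$ of the center $u$ represents $z$. Indeed, for $z=tu_\omega$ we have $\nu\|\omega-u_\omega\|^2=\|\lambda-z\|^2/(2\gamma_2)$.

The state of the algorithm is $(u^k,\xi^k,\zeta^k)$. An iteration makes one accelerated step toward the saddle point of $H_{u^k}$ and then moves the center by a fraction $\tau$:
\begin{equation}\label{step}
\begin{aligned}
\tilde\xi^k&=(\tilde s^k,\tilde\theta^k):=\frac{\xi^k+q\zeta^k}{1+q},\qquad \bar\xi^k:=\Proj_{W\times Y}(\tilde\xi^k),\\
w^{k+1}&:=\Proj_W\Big(\frac{4u^k-\tilde s^k}{3}-\frac{2}{3\nu}\nabla_w\Phi(\bar\xi^k)\Big),\qquad
\theta^{k+1}:=\Proj_Y\Big(\tilde\theta^k+\frac1\nu\nabla_\theta\Phi(\bar\xi^k)\Big),\\
d^k&=(d_w^k,d_\theta^k):=\nu\Big(\frac{w^{k+1}-\tilde s^k}{2},\ \theta^{k+1}-\tilde\theta^k\Big)+\nabla\Phi(w^{k+1},\theta^{k+1})-\nabla\Phi(\bar\xi^k),\\
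\xi^{k+1}&:=(w^{k+1}-d_w^k/\nu,\ \theta^{k+1}),\qquad \zeta^{k+1}:=(1-q)\zeta^k+q\xi^{k+1}+q\gamma_1d^k,\\
u^{k+1}&:=u^k+\tau(w^{k+1}-u^k).
\end{aligned}
\end{equation}
This uses two gradients of $\Phi$ and two projections onto each of $C$, $Y$ and $Z$. These are the same kinds of operation as in LV-HBA. The value $\underline F$ is never needed.

\begin{algorithm}[h]
\caption{Accelerated proximal Lagrangian Value function Algorithm (ALVA)}\label{alg}
\textbf{Input:} $(x^0,y^0,z^0)\in C\times Z$, penalty parameter $c\ge1$, proximal parameter $\gamma$, horizon $K$.
\begin{algorithmic}[1]
\State Set $u^0=(x^0,y^0,z^0/t)$, $\xi^0=\zeta^0=(u^0,y^0)$ and $\bar a_0=0$.
\For{$k=0,\dots,2K-1$}
\State apply \eqref{step} with $\tau=q/20$;
\State set $a_k=\|w^{k+1}-u^k\|^2$ and $\bar a_{k+1}=(1-q/2)\bar a_k+(q/2)a_k$.
\EndFor
\State Return to the state $(u^j,\xi^j,\zeta^j)$, where $j$ minimizes $a_j+\bar a_j$ over $K\le j<2K$.
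\State Apply \eqref{step} $K$ more times with $\tau=0$. Call the last iterates $w=(x,y,\omega)$ and $\theta$.
\State \textbf{Output} $(x,y)$, $z=tu^j_\omega$, $\theta$ and $\lambda=t\omega$.
\end{algorithmic}
\end{algorithm}

\section{Non-asymptotic Convergence Analysis}

\subsection{General Assumptions}\label{assumptions}

The first three assumptions are those of \cite{yao}. All functions are continuously differentiable near $X\times Y$, and ``$L$-smooth'' means that the gradient is $L$-Lipschitz on $X\times Y$.

\begin{assumption}[{\bf Upper-Level Objective}]\label{a1}
$F$ is $L_F$-smooth and $\underline F:=\inf_{X\times Y}F>-\infty$.
\end{assumption}

\begin{assumption}[{\bf Lower-Level Objective}]\label{a2}
$f$ is $L_f$-smooth, and $f(x,\cdot)$ is convex on $Y$ for each $x\in X$.
\end{assumption}

\begin{assumption}[{\bf Lower-Level Constraints}]\label{a3}
On $X\times Y$, each $g_i$ is convex, and the Jacobian of $g$ has norm at most $L_g$ and is $L_g'$-Lipschitz.
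\end{assumption}

The next assumption replaces the hypothesis on the iterates in \cite{yao}. It says that the reformulation has a feasible point whose $x$-component we know.

\begin{assumption}[{\bf Starting Point}]\label{a4}
At a given $x^\circ\in X$, the LL problem has a solution $y^\dagger$ with a Lagrange multiplier $\lambda^\dagger\in Z$. Neither is known to the algorithm.
\end{assumption}

The last assumption is used only when $\gamma_1$ grows.

\begin{assumption}[{\bf Upper-Level Gradient}]\label{a5}
For each $a\in\R$, $\nabla_yF$ is bounded on $\{(x,y)\in C\mid F(x,y)\le a\}$.
\end{assumption}

This follows from Assumption~\ref{a1} when $C$ is bounded. It also follows when $Y=\R^{n_y}$, since then $\|\nabla_yF\|^2\le2L_F(F-\underline F)$.

\subsection{Convergence Results}

The function $H_u$ is strongly convex--strongly concave (Appendix~\ref{aux}). Let $\xi_u^*=(w_u^*,\theta_u^*)$ be its saddle point on $W\times Y$, and let $e(u):=H_u(\xi^*_u)$. For $\xi=(s,\theta)$ with $\theta\in Y$, define
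\begin{align}
D_u(\xi)&:=\min_{w\in W}\Big\{H_u(w,\theta)-\frac\nu2\|w-s\|^2\Big\},\label{D}\\
E(u,\xi,\zeta)&:=e(u)-D_u(\xi)+\frac{1}{2\gamma_1}\|\zeta-\xi_u^*\|^2.\notag
\end{align}
Our merit function is $V_k:=e(u^k)+E_k$, where $E_k:=E(u^k,\xi^k,\zeta^k)$. The starting point enters through
\begin{equation}\label{Delta}
\Delta:=F(x^0,y^0)-\underline F+c\eta_0,\qquad
\eta_0:=\max_{\theta\in Y}\Big\{f(x^0,y^0)-\cL(x^0,\theta,z^0)-\frac{\|\theta-y^0\|^2}{2\gamma_1}\Big\}.
\end{equation}
Here $\eta_0\ge0$, with equality if $y^0\in S(x^0)$ and $z^0$ is a multiplier.

\begin{lemma}\label{descent}
Under Assumptions \ref{a1}--\ref{a3}, we have $e(u^k)\ge0$, $E_k\ge0$ and $V_0\le5\Delta/c$. For $0\le k<2K$,
\[
E_{k+1}\le\Big(1-\frac q2\Big)E_k+\frac{\nu q}{50}a_k,\qquad V_{k+1}\le V_k-\frac{\nu q}{40}a_k .
\]
\end{lemma}

This leads to explicit bounds for all parameter values.

\begin{theorem}\label{main}
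Under Assumptions \ref{a1}--\ref{a3}, let $c\ge1$, $\gamma_1,\gamma_2>0$ and $K\ge8\sqrt\kappa\ln\kappa$. The output of ALVA satisfies
\[
R_{c,\gamma}(x,y,z)\le110\sqrt{\frac{c\,\nu\sqrt\kappa\,\Delta}{K}},\qquad
F(x,y)-\underline F+c\,G_\gamma(x,y,z)\le6\Delta .
\]
Moreover, $\|(\theta,\lambda)-(\theta^*,\lambda^*)\|\le5t\gamma_1\sqrt{\nu\Delta/c}\,\exp(-qK/2)$, where $(\theta^*,\lambda^*)$ is the saddle point of \eqref{v} at $(x,y,z)$.
\end{theorem}

From an arbitrary start in $C\times Z$ and with $\gamma$ fixed, $\Delta=O(c)$, so $c=K^p$ recovers the first rate in \eqref{old}. Assumption~\ref{a4} lets us make $\Delta$ bounded at negligible cost.

\begin{lemma}\label{init}
Under Assumptions \ref{a1}--\ref{a4}, let $c\ge1$. With $O(c+\gamma_1)$ first-order evaluations and projections onto $C$, $Y$, $Z$, one can compute $(x^0,y^0,z^0)\in C\times Z$ with $\Delta\le\bar\Delta$. Neither $\bar\Delta$ nor the hidden constant depends on $c$ or $\gamma$.
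\end{lemma}

Lemma~\ref{descent}, Theorem~\ref{main} and Lemma~\ref{init} are proved in Appendices \ref{pfdescent}--\ref{pfinit}.

\begin{theorem}\label{rates}
Let Assumptions \ref{a1}--\ref{a4} hold, fix $\gamma_2>0$, and start ALVA from the point of Lemma~\ref{init}. In each case below, the total work is $O(K)$ first-order evaluations and projections.
\begin{enumerate}[(i)]
\item For any fixed $\gamma_1>0$ and $c=K^p$ with $p\in(0,1)$,
\[
R_{c,\gamma}(x,y,z)=O\big(K^{-(1-p)/2}\big),\qquad 0\le G_\gamma(x,y,z)=O(K^{-p}).
\]
\item Let Assumption~\ref{a5} hold as well. For $c=\gamma_1=K^{p/2}$ with $p\in(0,4/3)$,
\[
R_{c,\gamma}(x,y,z)=O\big(K^{-(4-3p)/8}\big),\qquad 0\le\cG(x,y)\le\tfrac12\varrho(x,y)^2=O(K^{-p}).
\]
\item Let Assumption~\ref{a5} hold as well. Let $\epsilon,\delta\in(0,1]$, $\Gamma\in[1,\infty]$ and $\gamma_1=\Gamma_\delta:=\min\{\Gamma,\delta^{-1/2}\}$. For suitable $c=\Theta(1/(\delta\Gamma_\delta))$ and
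\[
K=O\Big(\frac{1}{\epsilon^2\delta\sqrt{\Gamma_\delta}}\Big),
\]
the output is an $(\epsilon,\delta)$-solution with $\varrho(x,y)\le\sqrt{\delta}$. The constants do not depend on $\epsilon$, $\delta$ or $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all cases $\gamma_1$ is bounded away from zero, so $\nu=O(1)$ and $\kappa=O(\gamma_1)$. Whenever $K\ge8\sqrt\kappa\ln\kappa$, Theorem~\ref{main} gives
\begin{equation}\label{three}
R_{c,\gamma}^2=O(c\sqrt{\gamma_1}/K),\qquad G_\gamma\le6\bar\Delta/c,\qquad F\le\underline F+6\bar\Delta .
\end{equation}
In (i) and (ii), this condition holds for large $K$, and $c+\gamma_1=O(K)$. Part (i) follows. Under Assumption~\ref{a5}, the last bound in \eqref{three} gives $\|\nabla_yF(x,y)\|\le M$ for a constant $M$. By Lemma~\ref{key}(iii),
\begin{equation}\label{rhobound}
\varrho(x,y)\le\frac{M+R_{c,\gamma}}{c}+\sqrt{\frac{12\bar\Delta}{c\gamma_1}} .
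\end{equation}
With $c=\gamma_1=K^{p/2}$, \eqref{three}, \eqref{rhobound} and Lemma~\ref{key}(ii) prove (ii).

For (iii), take $c=c_0/(\delta\Gamma_\delta)$ with $c_0:=\max\{2M+2,48\bar\Delta\}$. Then $c\ge c_0\delta^{-1/2}\ge\gamma_1$. Let $K=\lceil c_1c\sqrt{\gamma_1}/\epsilon^2\rceil$ with a large constant $c_1$. Since $\ln\kappa=O(c)$, the condition on $K$ holds, and \eqref{three} gives $R_{c,\gamma}\le\epsilon$. Each term on the right of \eqref{rhobound} is now at most $\sqrt\delta/2$, so $\cG\le\varrho^2/2\le\delta$.
\end{proof}

The two rates balance at $K^{-1/3}$ in (i) and at $K^{-4/11}$ in (ii), compared with $K^{-1/4}$ in \eqref{old}.

\begin{remark}\label{valuegap}
By convexity, $f(x,y)-\inf_{C(x)}f(x,\cdot)\le\varrho(x,y)\operatorname{diam}Y$. For bounded $Y$, part (iii) with $\Gamma=\infty$ and $\delta=\Theta(\epsilon^2)$ therefore makes both $R_{c,\gamma}$ and the true LL value gap at most $\epsilon$ in $O(\epsilon^{-7/2})$ steps. This is not a bound for the KKT notion of \cite{lumei,shen}. That notion also requires the auxiliary point $\theta$ to be LL stationary within $\epsilon/c$.
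\end{remark}

\section{Matching Lower Bound}

A deterministic first-order algorithm chooses each query point in $X\times Y$ as a function of the earlier answers, and receives the values and gradients of $F$, $f$ and $g$ there. It finally outputs $(x,y,z)$ together with $c$ and $\gamma$ of its own choice. In the instances below only $f$ is unknown, so projections are free.

\begin{theorem}\label{lower}
There are absolute constants $L_*,\epsilon_*,c_*>0$ with the following property. For all $\epsilon,\delta\in(0,\epsilon_*]$ and $\Gamma\in[1,\infty]$ there is a dimension $N$ such that, with
\[
X=\R^N,\qquad y=(y_0,y')\in Y=[-2,2]\times\R^N,\qquad g\equiv-1,\qquad F(x,y)=y_0+\tfrac12\|y'\|^2,
\]
every deterministic first-order algorithm needs at least
\[
\frac{c_*}{\epsilon^2\delta\sqrt{\Gamma_\delta}},\qquad\Gamma_\delta=\min\{\Gamma,\delta^{-1/2}\},
\]
queries to output an $(\epsilon,\delta)$-solution with $\gamma_1\le\Gamma$, for some $L_*$-smooth $f$ that is convex in $y$. This $f$ has a unique LL solution for every $x$, and $S(0)=\{0\}$.
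\end{theorem}

The proof is in Appendix~\ref{pflower}. These instances satisfy Assumptions \ref{a1}--\ref{a5} with absolute constants: the start $(0,0,0)$ has $\Delta=2$, and $\|\nabla_yF\|^2\le5+2F$. Hence Theorem~\ref{rates}(iii) is tight up to a constant factor, jointly in $\epsilon$, $\delta$ and $\Gamma$. By Lemma~\ref{key}(ii), for each fixed $\gamma$ the original criterion $R_{c,\gamma}\le\epsilon$, $G_\gamma\le\delta$ requires $\Omega(\epsilon^{-2}\delta^{-1})$ queries. So Theorem~\ref{rates}(i) is tight as well.

\section{Conclusions}

For a convex lower level, the proximal Lagrangian reformulation has deterministic complexity $\Theta(\epsilon^{-2}\delta^{-1})$ when its proximal parameter is fixed, and $\Theta(\epsilon^{-2}\delta^{-3/4})$ when the algorithm may choose it. Like LV-HBA, our algorithm projects onto $C$ and thus relies on the joint convexity of $g$. We have not addressed whether the same rates are possible without this projection, or what the rates are for randomized algorithms and stochastic oracles.

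\begin{thebibliography}{99}\small
\bibitem{ivsp} J.~H. Alcantara, M.~Inoue, A.~Takeda. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{cjz} L.~Chen, K.~Ji, J.~Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2025.
\bibitem{gao} L.~L. Gao, J.~J. Ye, H.~Yin, S.~Zeng, J.~Zhang. Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs. arXiv:2306.16761, 2023.
\bibitem{ji} K.~Ji. Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656, 2025.
\bibitem{kg} D.~Kovalev, A.~Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. \emph{NeurIPS}, 2022.
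\bibitem{kkl} J.~Kwon, D.~Kwon, H.~Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.
\bibitem{ltzj} H.~Li, Y.~Tian, J.~Zhang, A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021.
\bibitem{ljj} T.~Lin, C.~Jin, M.~I. Jordan. Near-optimal algorithms for minimax optimization. \emph{COLT}, 2020.
\bibitem{meha} R.~Liu, Z.~Liu, W.~Yao, S.~Zeng, J.~Zhang. Moreau envelope for nonconvex bi-level optimization: a single-loop and Hessian-free solution strategy. \emph{ICML}, 2024.
\bibitem{lumei} Z.~Lu, S.~Mei. First-order penalty methods for bilevel optimization. \emph{SIAM J. Optim.} 34, 2024.
\bibitem{smo} Z.~Lu, S.~Mei. Solving bilevel optimization via sequential minimax optimization. arXiv:2511.07398, 2025.
\bibitem{ms} R.~D.~C. Monteiro, B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.} 23, 2013.
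\bibitem{nem} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.
\bibitem{nes} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.
\bibitem{sflcb} W.~Shen, J.~Zhang, M.~Huang, C.~Shen. A single-loop first-order algorithm for linearly constrained bilevel optimization. arXiv:2510.24710, 2025.
\bibitem{shen} Y.~Shen, Y.~He, W.~Wang, Q.~Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006, 2026.
\bibitem{gaffa} W.~Yao, H.~Yin, S.~Zeng, J.~Zhang. Overcoming lower-level constraints in bilevel optimization: a novel approach with regularized gap functions. arXiv:2406.01992, 2024.
\bibitem{yao} W.~Yao, C.~Yu, S.~Zeng, J.~Zhang. Constrained bi-level optimization: proximal Lagrangian value function approach and Hessian-free algorithm. \emph{ICLR}, 2024. arXiv:2401.16164.
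\bibitem{zxsl} J.~Zhang, P.~Xiao, R.~Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. \emph{NeurIPS}, 2020.
\bibitem{zx} M.~Zhang, Z.~Xu. Near-optimal single-loop predictor--corrector extragradient method for strongly convex--strongly concave minimax optimization. arXiv:2609.20327, 2026.
\bibitem{zxs} M.~Zhang, Z.~Xu, A.~M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.
\bibitem{zygkh} S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash, N.~He. The complexity of nonconvex-strongly-concave minimax optimization. \emph{UAI}, 2021.
\end{thebibliography}

\appendix
\section{Appendix}

The proofs appear in the following order.
\begin{itemize}
\item Section \ref{pfkey} proves Lemma~\ref{key}.
\item Section \ref{aux} contains auxiliary lemmas on a single iteration.
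\item Sections \ref{pfdescent}--\ref{pfinit} prove Lemma~\ref{descent}, Theorem~\ref{main} and Lemma~\ref{init}.
\item Section \ref{pflower} proves Theorem~\ref{lower}.
\end{itemize}

\subsection{Proof of Lemma~\ref{key}}\label{pfkey}

(i) Write $a=(x,y,z)\in X\times Y\times\R^{n_g}$, and let $Q(a;\theta,\lambda)$ be the function in braces in \eqref{v}. The operator $(\nabla_\theta Q,-\nabla_\lambda Q)$ is $\min\{1/\gamma_1,1/\gamma_2\}$-strongly monotone on $Y\times Z$. It is Lipschitz in $a$, uniformly in $(\theta,\lambda)$. So the saddle point exists, is unique, and is Lipschitz in $a$. If $(\theta,\lambda)$ and $(\theta',\lambda')$ are the saddle points at $a$ and $a'$, then
\[
Q(a';\theta',\lambda)-Q(a;\theta',\lambda)\le v_{\gamma,r}(a')-v_{\gamma,r}(a)\le Q(a';\theta,\lambda')-Q(a;\theta,\lambda').
\]
Both bounds equal $\langle\nabla_aQ(a;\theta,\lambda),a'-a\rangle+o(\|a'-a\|)$, which proves (i).

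(ii) Let $h(\theta):=\max_{\lambda\in Z}Q(a;\theta,\lambda)$. For $\theta\in C(x)$,
\begin{equation}\label{hbound}
v_{\gamma,r}(a)\le h(\theta)\le f(x,\theta)+\|\theta-y\|^2/(2\gamma_1).
\end{equation}
Apply this at $y+s(\theta-y)$ with $s=\min\{1,\gamma_1\}$. Convexity gives
\[
G_\gamma(a)\ge s\big[f(x,y)-f(x,\theta)-\tfrac12\|\theta-y\|^2\big].
\]
Maximizing over $\theta\in C(x)$ yields $G_\gamma\ge s\cG\ge0$. Convexity also gives $f(x,y)-f(x,\theta)\le\varrho\|\theta-y\|$ on $C(x)$, whence $\cG\le\varrho^2/2$.

(iii) The function $h$ is $1/\gamma_1$-strongly convex with minimizer $\theta^*$. So \eqref{hbound} at $\theta=y$ gives $\|y-\theta^*\|^2\le2\gamma_1G_\gamma$. The $y$-block of any vector in $\cN_C(x,y)$ belongs to $\cN_{C(x)}(y)$. By (i), the $y$-block of \eqref{R} therefore shows that
\[
\dist\Big(0,\ \frac{\nabla_yF(x,y)}c+\nabla_yf(x,y)-\frac{y-\theta^*}{\gamma_1}+\cN_{C(x)}(y)\Big)\le\frac{R_{c,\gamma}}c .
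\]
The triangle inequality finishes the proof. \qed

\subsection{Auxiliary Lemmas}\label{aux}

Put $\mu:=1/\gamma_1\le\nu/24$ and $L:=\nu/6$. The gradient of $t\omega^\top g(x,\theta)$ is $(C_ZL_g'+tL_g)$-Lipschitz on $W\times Y$, and $tL_g\le\nu/12$ by \eqref{par}. Hence $\nabla\Phi$ is Lipschitz there with constant
\[
L_F+2L_f+C_ZL_g'+2\mu+tL_g\le L.
\]
It follows that $H_u$ is $(2\nu-L)$-strongly convex in $w$. It is also $\mu$-strongly concave in $\theta$. The function minimized in \eqref{D} is $(5\nu/6)$-strongly convex, and we call its minimizer $w_u(\xi)$.

\begin{lemma}\label{sens}
For all $u,h,\zeta$ and all $\xi=(s,\theta)$ with $\theta\in Y$,
\begin{align}
e(u)-D_u(\xi)&\ge\frac\nu3\|w_u(\xi)-w_u^*\|^2+\frac\mu2\|\xi-\xi_u^*\|^2,\label{growth}\\
e(u+h)&\le e(u)+2\nu\langle u-w_u^*,h\rangle+\nu\|h\|^2,\label{eshift}\\
E(u+h,\xi,\zeta)&\le\Big(1+\frac q2\Big)E(u,\xi,\zeta)+\frac{8\nu}q\|h\|^2.\label{Eshift}
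\end{align}
\end{lemma}

\begin{proof}
Write $w=w_u(\xi)$. Strong convexity in \eqref{D}, followed by strong concavity in $\theta$, gives
\[
D_u(\xi)+\frac\nu3\|w-w_u^*\|^2\le H_u(w_u^*,\theta)-\frac\nu2\|w_u^*-s\|^2\le e(u)-\frac\mu2\|\theta-\theta_u^*\|^2-\frac\nu2\|s-w_u^*\|^2 .
\]
This implies \eqref{growth}. Next, for all $w'$ and $\theta'$,
\begin{equation}\label{Hshift}
H_{u+h}(w',\theta')=H_u(w',\theta')+2\nu\langle u-w',h\rangle+\nu\|h\|^2 .
\end{equation}
Taking $w'=w_u^*$ and maximizing over $\theta'$ gives \eqref{eshift}. Similarly,
\begin{align*}
D_{u+h}(\xi)&\ge D_u(\xi)+\min_{w'}\Big\{\frac\nu3\|w'-w\|^2+2\nu\langle u-w',h\rangle\Big\}+\nu\|h\|^2\\
&=D_u(\xi)+2\nu\langle u-w,h\rangle-2\nu\|h\|^2 .
\end{align*}
Subtract this from \eqref{eshift}, and use $2\langle w-w_u^*,h\rangle\le\frac q6\|w-w_u^*\|^2+\frac6q\|h\|^2$ together with \eqref{growth}. We obtain
\[
e(u+h)-D_{u+h}(\xi)\le(1+q/2)\big(e(u)-D_u(\xi)\big)+(3+6/q)\nu\|h\|^2 .
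\]
Let $(b_w,b_\theta):=\xi^*_{u+h}-\xi_u^*$. By \eqref{Hshift} and strong monotonicity of the saddle operator,
\[
(2\nu-L)\|b_w\|^2+\mu\|b_\theta\|^2\le2\nu\|h\|\|b_w\|\le\nu\|h\|^2+\nu\|b_w\|^2 .
\]
Since $\nu-L\ge\mu$, we get $\mu\|\xi^*_{u+h}-\xi^*_u\|^2\le\nu\|h\|^2$. Therefore
\[
\frac\mu2\|\zeta-\xi^*_{u+h}\|^2\le\Big(1+\frac q2\Big)\frac\mu2\|\zeta-\xi_u^*\|^2+\Big(\frac12+\frac1q\Big)\nu\|h\|^2 .
\]
Adding the two estimates proves \eqref{Eshift}, because $7/2\le1/q$.
\end{proof}

\begin{lemma}\label{contract}
Each application of \eqref{step} satisfies
\begin{equation}\label{incl}
d_w^k\in\nabla_wH_{u^k}(w^{k+1},\theta^{k+1})+\cN_W(w^{k+1}),\quad
d_\theta^k\in\nabla_\theta H_{u^k}(w^{k+1},\theta^{k+1})-\cN_Y(\theta^{k+1}).
\end{equation}
Moreover, $w^{k+1}=w_{u^k}(\xi^{k+1})$, and
\begin{equation}\label{contr}
\frac\nu3\|w^{k+1}-w^*_{u^k}\|^2\le E(u^k,\xi^{k+1},\zeta^{k+1})\le(1-q)E_k-\frac{\|d^k\|^2}{4\nu}.
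\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$, write $+$ for $k+1$, and put $\xi^*=\xi^*_u$. The optimality conditions of the two projections are
\begin{align*}
\tfrac\nu2(w^+-\tilde s)&\in\nabla_w\Phi(\bar\xi)+2\nu(w^+-u)+\cN_W(w^+),\\
\nu(\theta^+-\tilde\theta)&\in\nabla_\theta\Phi(\bar\xi)-\cN_Y(\theta^+).
\end{align*}
They give \eqref{incl}. The first inclusion in \eqref{incl} is the optimality condition of \eqref{D} for $s=w^+-d_w/\nu$. So $w^+=w_u(\xi^+)$, and the left inequality in \eqref{contr} follows from \eqref{growth}.

For any $\xi'=(s',\theta')$ with $\theta'\in Y$, strong concavity and \eqref{incl} yield
\begin{equation}\label{super}
D_u(\xi')\le H_u(w^+,\theta')-\frac\nu2\|w^+-s'\|^2\le D_u(\xi^+)+\langle d,\xi'-\xi^+\rangle-\frac\mu2\|\xi'-\xi^+\|^2 .
\end{equation}

Let $A:=(\frac12(w^+-\tilde s),\theta^+-\tilde\theta)$ and $b=(b_w,b_\theta):=(\nabla\Phi(w^+,\theta^+)-\nabla\Phi(\bar\xi))/\nu$. Projections are nonexpansive, so $\|b\|\le\frac16\|(w^+,\theta^+)-\tilde\xi\|\le\frac13\|A\|$. We have $d/\nu=A+b$ and $\xi^+-\tilde\xi=A-(b_w,0)$. Hence
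\[
\|d/\nu-(\xi^+-\tilde\xi)\|\le\tfrac23\|A\|\le\|\xi^+-\tilde\xi\| .
\]
Squaring gives
\begin{equation}\label{rel}
\langle d,\xi^+-\tilde\xi\rangle\ge\|d\|^2/(2\nu).
\end{equation}

Combine \eqref{super} at $\xi'=\xi$ and at $\xi'=\xi^*$ with weights $1-q$ and $q$. Note that $D_u(\xi^*)=e(u)$, since $w_u^*$ satisfies the optimality condition of \eqref{D} at $\xi^*$. We get
\[
e(u)-D_u(\xi^+)\le(1-q)\big(e(u)-D_u(\xi)\big)+\langle d,(1-q)\xi+q\xi^*-\xi^+\rangle-\frac{q\mu}2\|\xi^+-\xi^*\|^2 .
\]
The definition of $\zeta^+$, convexity of $\|\cdot\|^2$ and the identity $q^2/(2\mu)=1/(8\nu)$ give
\begin{align*}
\frac\mu2\|\zeta^+-\xi^*\|^2\le{}&(1-q)\frac\mu2\|\zeta-\xi^*\|^2+\frac{q\mu}2\|\xi^+-\xi^*\|^2\\
&+q\langle d,(1-q)\zeta+q\xi^+-\xi^*\rangle+\frac{\|d\|^2}{8\nu}.
\end{align*}
The two inner products add up to $-(1-q^2)\langle d,\xi^+-\tilde\xi\rangle$. By \eqref{rel}, this is at most $-3\|d\|^2/(8\nu)$. Adding the two inequalities proves \eqref{contr}.
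\end{proof}

\subsection{Proof of Lemma~\ref{descent}}\label{pfdescent}

For $w\in W$ we have $\Phi(w,y)=(F(x,y)-\underline F)/c-t\omega^\top g(x,y)\ge0$, so $e(u)\ge0$. By \eqref{growth}, $E_k\ge0$.

Put $h=\tau(w^{k+1}-u^k)$ with $\tau=q/20$. Then \eqref{Eshift} and \eqref{contr} give the stated recursion for $E_k$. By \eqref{contr},
\[
2\langle u^k-w^*_{u^k},w^{k+1}-u^k\rangle\le\|w^{k+1}-w^*_{u^k}\|^2-a_k\le3E_k/\nu-a_k .
\]
So \eqref{eshift} gives $e(u^{k+1})\le e(u^k)+3\tau E_k-\nu\tau(1-\tau)a_k$. Adding the recursion for $E_k$,
\[
V_{k+1}-V_k\le-\Big(\frac q2-\frac{3q}{20}\Big)E_k-\nu q\Big(\frac{1-\tau}{20}-\frac1{50}\Big)a_k\le-\frac{\nu q}{40}a_k .
\]

It remains to bound $V_0$. First, $e(u^0)\le\max_\theta\Phi(u^0,\theta)=\Delta/c$. Next let $w\in W$ and $\lambda=t\omega$. We use that $f\ge\cL$ on $C\times Z$, that $\nabla_y\cL$ is $L$-Lipschitz in $(x,\omega)$, and the definition of $\eta_0$:
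\begin{align*}
\Phi(w,y^0)&\ge\cL(x,y,\lambda)-\cL(x,y^0,\lambda)-\tfrac\mu2\|y-y^0\|^2\\
&\ge\cL(x^0,y,z^0)-\cL(x^0,y^0,z^0)-(L+\tfrac\mu2)\|w-u^0\|^2\\
&\ge-\eta_0-(L+\mu)\|w-u^0\|^2 .
\end{align*}
Since $L+\mu\le\nu/2$, it follows that
\[
D_{u^0}(\xi^0)=\min_{w\in W}\big\{\Phi(w,y^0)+\tfrac\nu2\|w-u^0\|^2\big\}\ge-\eta_0\ge-\Delta/c .
\]
As $\zeta^0=\xi^0$, \eqref{growth} gives $E_0\le2(e(u^0)-D_{u^0}(\xi^0))\le4\Delta/c$. Thus $V_0\le5\Delta/c$. \qed

\subsection{Proof of Theorem~\ref{main}}\label{pfmain}

{\bf The selected center.}
By Lemma~\ref{descent}, $\sum_{k<2K}\bar a_k\le\sum_{k<2K}a_k\le40V_0/(\nu q)$. Hence $a_j+\bar a_j\le80V_0/(\nu qK)$. Unrolling the recursion for $E_k$ and using $j\ge K$,
\[
E_j\le(1-q/2)^jE_0+\frac{\nu}{25}\bar a_j\le\frac{2V_0}{qK}+\frac\nu{25}\bar a_j .
\]
Write $u=u^j$. By \eqref{contr},
\begin{equation}\label{center}
\nu\|u-w_u^*\|^2\le2\nu a_j+6E_j\le\frac{172V_0}{qK}.
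\end{equation}
The point $u$ is a convex combination of points of $W$, so $z=tu_\omega\in Z$.

{\bf The last $K$ steps.}
Let $\vartheta:=(1-q)^KV_0$. Since $qK\ge4\ln\kappa$ and $\exp(-s/2)\le1/s$ for $s>0$, we have $\vartheta\le V_0/(\kappa^2qK)$. Let $w,\theta,\xi,d$ be the quantities produced by the last step. The center is frozen and $E_j\le V_0$, so \eqref{contr} gives
\begin{equation}\label{frozen}
\nu\|w-w_u^*\|^2\le3\vartheta,\qquad\|d\|^2\le4\nu\vartheta .
\end{equation}
With $(x,y)$ held fixed, $H_u$ is a function of $(\omega,\theta)$. Up to an additive constant, it is the negative of the function in \eqref{v}. Its saddle point is therefore $(\omega^*,\theta^*)$, where $\omega^*=\lambda^*/t$. Strong monotonicity and \eqref{incl} give
\begin{equation}\label{track}
\|(\omega,\theta)-(\omega^*,\theta^*)\|\le\|d\|/\mu .
\end{equation}
With $t\ge1$, \eqref{frozen} and $V_0\le5\Delta/c$, this proves the last claim of the theorem.

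{\bf Stationarity.}
By Lemma~\ref{key}(i), the gradient of $F/c+G_\gamma$ at $(x,y,z)$ is
\[
\Big(\nabla_{(x,y)}\Phi(x,y,\omega^*,\theta^*),\ \frac{2\nu}t(u_\omega-\omega^*)\Big).
\]
Replacing $(\omega^*,\theta^*)$ by $(\omega,\theta)$ changes this vector by at most $(L+2\nu)\|d\|/\mu$, by \eqref{track}. Using the normal vector to $C$ supplied by \eqref{incl}, and $t\ge1$, we get
\[
R_{c,\gamma}/c\le2\nu\|w-u\|+\|d\|+(L+2\nu)\|d\|/\mu\le2\nu\|w-u\|+3\kappa\|d\| .
\]
By \eqref{center} and \eqref{frozen}, the right side is at most
\[
2\sqrt{\frac{172\nu V_0}{qK}}+(2\sqrt3+6\kappa)\sqrt{\nu\vartheta}\le34\sqrt{\frac{\nu V_0}{qK}} .
\]
Substituting $V_0\le5\Delta/c$ and $1/q=2\sqrt\kappa$ proves the first claim.

{\bf Penalty value.}
The saddle point property of $(\omega^*,\theta^*)$, then \eqref{incl}, and then $w=w_u(\xi)$ give
\begin{align*}
\frac{F(x,y)-\underline F}c+G_\gamma(x,y,z)&\le\max_{\theta'\in Y}H_u(w,\theta')\le H_u(w,\theta)+\frac{\|d_\theta\|^2}{2\mu}\\
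&=D_u(\xi)+\frac{\|d_w\|^2}{2\nu}+\frac{\|d_\theta\|^2}{2\mu}\le e(u)+2\kappa\vartheta\le\frac65V_0\le\frac{6\Delta}c .
\end{align*}
This is the second claim. \qed

\subsection{Proof of Lemma~\ref{init}}\label{pfinit}

We use two standard results on closed convex sets.
\begin{enumerate}[(a)]
\item For a convex function with $L'$-Lipschitz gradient, $T$ iterations of Nesterov's method give a feasible point with error at most $2L'D^2/T^2$. Here $D$ is the distance from the start to a minimizer, and only feasible points are queried \cite[Theorem 2]{nes}.
\item For a convex--concave function $Q$ with $L'$-Lipschitz gradient, run $T$ extragradient iterations with step $1/(2L')$ from $(\theta_0,\lambda_0)$. The average $(\bar\theta,\bar\lambda)$ of the intermediate points satisfies $Q(\bar\theta,\lambda)-Q(\theta,\bar\lambda)\le L'\|(\theta,\lambda)-(\theta_0,\lambda_0)\|^2/T$ for all feasible $(\theta,\lambda)$. This is the sum of the one-step inequalities in \cite[Section 3]{nem}.
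\end{enumerate}

Let $N:=\lceil\max\{c,\gamma_1\}\rceil$, $v^\circ:=f(x^\circ,y^\dagger)$ and $B:=C_ZL_g$, and fix any $y^\circ\in Y$. Hidden constants below do not depend on $N$. Consider the strongly convex, $O(N)$-smooth function
\[
J(x,y):=f(x^\circ,y)+\frac N2\|x-x^\circ\|^2+\frac1{2N}\|y-y^\circ\|^2 .
\]
For $(x,y)\in C$ we have $v^\circ\le\cL(x^\circ,y,\lambda^\dagger)\le f(x^\circ,y)+B\|x-x^\circ\|$. Hence
\[
J(x,y)-v^\circ\ge\frac N4\|x-x^\circ\|^2+\frac1{2N}\|y-y^\circ\|^2-\frac{B^2}N .
\]
So every point of $C$ with $J\le v^\circ+O(1/N)$ satisfies $\|x-x^\circ\|=O(1/N)$ and $\|y-y^\circ\|=O(1)$. The minimizer of $J$ on $C$ is such a point, by comparison with $(x^\circ,y^\dagger)$. By (a), $N$ iterations from $\Proj_C(x^\circ,y^\circ)$ produce another such point, which we take as $(x^0,y^0)$. In particular, $F(x^0,y^0)=O(1)$ and $f(x^\circ,y^0)\le v^\circ+O(1/N)$.

Now apply (b) to $\cL(x^\circ,\cdot,\cdot)$ on $Y\times Z$, from $(y^0,0)$ and with $T=\lceil4L'N\rceil$. Set $z^0:=\bar\lambda$. Choosing $\lambda=\lambda^\dagger$ gives
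\[
\cL(x^\circ,\theta,z^0)\ge v^\circ-\frac{\|\theta-y^0\|^2+C_Z^2}{4N}\qquad\text{for all }\theta\in Y .
\]
With $s:=\|x^0-x^\circ\|=O(1/N)$, we conclude that
\begin{align*}
f(x^0,y^0)-\cL(x^0,\theta,z^0)&\le f(x^\circ,y^0)-\cL(x^\circ,\theta,z^0)+L_fs\|\theta-y^0\|+Bs\\
&\le O(1/N)+NL_f^2s^2+\frac{\|\theta-y^0\|^2}{2N}.
\end{align*}
Since $N\ge\gamma_1$, this gives $\eta_0=O(1/N)$. Since $N\ge c$, it follows that $\Delta=O(1)$. \qed

\subsection{Proof of Theorem~\ref{lower}}\label{pflower}

Auxiliary symbols in this section are local to it, and all hidden constants are absolute.

\subsubsection*{A chain with a slow part and a small part}

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(s):=\Psi(|s|-1)$ and $\Xi(a):=5(\arctan a+\pi/2)$. Following \cite{carmon}, define the link
\[
\Lambda(b,a):=\Psi(-b)\Xi(-a)-\Psi(b)\Xi(a).
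\]
It has bounded first and second derivatives, $|\Lambda|\le16$, and both of its partial derivatives are nonpositive. Moreover,
\begin{equation}\label{link}
\Lambda(0,a)=0,\qquad\nabla\Lambda(0,a)=0,\qquad\partial_a\Lambda(b,a)\le-1\ \text{ if }|b|\ge1\text{ and }|a|\le2 .
\end{equation}

For integers $m,J\ge1$, take variables $a_{ji},b_{ji},u_j$ with $1\le j\le J$ and $1\le i\le m$. Fix the constants $b_{j0}:=1$, $u_0:=2m$ and $u_{J+1}:=0$. Define
\begin{align*}
h_j&:=34m+\sum_{i=1}^m\Lambda(b_{j,i-1},a_{ji})+\Lambda(b_{jm},u_j)-\int_0^{u_j}\Psi(|s|)\big(1-\chi(s/m)\big)\,ds,\\
\cH&:=\sum_{j=1}^J\chi(u_{j-1}/m)\big(1-\chi(u_j/m)\big)h_j,\qquad
Q:=\int_0^{\cH}\Big(1-\chi\Big(\frac{s}{68m}\Big)\Big)ds .
\end{align*}
Then $0\le h_j\le68m$. Each differentiation of a factor $\chi(u_j/m)$ contributes $O(1/m)$. So all first partial derivatives of $\cH$, and hence of $Q$, are bounded in absolute value by an absolute constant $B_0$.

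Each row of $\nabla^2\cH$ has $O(1)$ entries of size $O(1)$ and $O(m)$ further nonzero entries of size $O(1/m)$. Thus $\|\nabla^2\cH\|=O(1)$. As $\cH\ge0$ everywhere, this implies $\|\nabla\cH\|^2=O(\cH)$. Since $Q$ is constant where $\cH\ge136m$, the chain rule gives
\begin{equation}\label{Qb}
0\le Q\le136m,\qquad\|\nabla Q\|=O(\sqrt m),\qquad\|\nabla^2Q\|=O(1).
\end{equation}
This is the small part. With $B:=B_0+1$, the slow part is
\[
P:=Bm\sum_{j=1}^J\Big[\Lambda\Big(\frac{u_j}m,\frac{u_j}m\Big)+\Lambda\Big(\frac{u_{j+1}}m,\frac{u_j}m\Big)\Big].
\]
It is nonincreasing in each variable, $P(0)=0$, and
\begin{equation}\label{Pb}
|P|\le32BmJ,\qquad\|\nabla P\|=O(\sqrt J),\qquad\|\nabla^2P\|=O(1/m).
\end{equation}

\begin{lemma}\label{large}
Let $\omega\in[1/4,1]$ and $T:=P+\omega Q$. Consider a point with $u_J=0$ and $|a_{ji}-b_{ji}|\le1$ for all $j,i$. Then either $\partial_{u_j}T\le-1/4$ for some $j$, or $\partial_{a_{ji}}T+\partial_{b_{ji}}T\le-1/4$ for some $j,i$.
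\end{lemma}

\begin{proof}
Suppose that some $j\in\{1,\dots,J\}$ has $|u_j|\le2m$ and $\max\{|u_j|,|u_{j+1}|\}\ge m$. Then $\partial_{u_j}P\le-B$ by \eqref{link}, so $\partial_{u_j}T\le-1$.

Otherwise, let $j\ge1$ be the first index with $|u_j|\le2m$. It exists because $u_J=0$. By induction $|u_k|<m$ for all $k\ge j$, while $|u_k|>2m$ for $1\le k<j$. So $Q=\cH=h_j$ near the point. All partial derivatives of $h_j$ and $P$ are nonpositive, so it suffices to find a partial derivative of $h_j$ in some $a_{ji}$ or in $u_j$ that is at most $-1$.

If $|a_{ji}|\le2$ for some $i$, take the first such $i$. Then $|b_{j,i-1}|\ge1$, so $\partial_{a_{ji}}h_j\le-1$. If there is no such $i$, then $|b_{jm}|\ge1$ and $\partial_{u_j}h_j\le-1$. This last bound comes from the link when $|u_j|\le1$, and from the integral when $1\le|u_j|<m$.
\end{proof}

\subsubsection*{The instance}

Set
\begin{gather*}
\sigma:=16\sqrt\delta,\qquad \ell:=\min\{\Gamma\sigma,1\},\qquad m:=\lceil1/\ell\rceil,\qquad n:=\lfloor\sqrt{\ell/\sigma}\rfloor,\\
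\beta:=217B\sigma\ell\epsilon,\qquad\alpha:=24\epsilon\beta,\qquad J:=\lfloor1/(96B\alpha m)\rfloor .
\end{gather*}
Then $\alpha m=\Theta(\sigma\epsilon^2)$. We choose $\epsilon_*\le1/2$ so small that
\begin{equation}\label{small}
\sigma\le\tfrac23,\qquad\sigma\le\ell\le1,\qquad408\alpha m\le\ell/2,\qquad 1\le J=\Theta\big(1/(\sigma\epsilon^2)\big).
\end{equation}

Join each pair $a=a_{ji}$, $b=b_{ji}$ by a path with $n-1$ new variables $t_1,\dots,t_{n-1}$. Write $t_0:=a/\sqrt n$ and $t_n:=b/\sqrt n$. Take three copies $x^1,x^2,x^3$ of the resulting vector of variables, and let $x=(x^1,x^2,x^3)$. Let $Ax$ list the differences $t_{k-1}-t_k$, $1\le k\le n$, over all paths of all copies. Then $\|A\|\le2$. The vector $y'$ has one coordinate for each row of $A$. Define
\begin{align*}
\varphi(x,y_0)&:=\frac{y_0^2}2-\alpha\sum_{\iota=1}^3\Big[y_0P(x^\iota/\beta)+\ell\sin\Big(\frac{y_0}\ell+\frac{2\pi\iota}3\Big)Q(x^\iota/\beta)\Big],\\
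f(x,y)&:=\sigma\varphi(x,y_0)+\frac{\sigma^2}2\|y'\|^2-\langle y',Ax\rangle .
\end{align*}
Primes on $\varphi$ denote derivatives in $y_0$. By \eqref{Qb}, \eqref{Pb} and \eqref{small}, we have $\alpha\sum_\iota|P|\le1$ and $\alpha\sum_\iota Q\le\ell/2$. Therefore $\varphi''\in[1/2,3/2]$, and the minimizer $y_0^*$ of $\varphi(x,\cdot)$ on $\R$ satisfies $|y_0^*|\le3/2$. In particular, $f(x,\cdot)$ is convex with a unique minimizer.

At $x=0$, $P$ vanishes and the three values of $Q$ agree. The three sines then cancel, so $S(0)=\{0\}$. For $|y_0|\le2$,
\[
\sigma\|\nabla^2_{xx}\varphi\|=O\Big(\frac{\sigma\alpha}{\beta^2}\Big(\frac1m+\ell\Big)\Big)=O(1),\qquad
\sigma\|\nabla_x\varphi'\|=O\big(\sigma\epsilon(\sqrt J+\sqrt m)\big)=O(1).
\]
So $f$ is $L_*$-smooth for an absolute constant $L_*$.

\begin{lemma}\label{nosol}
If $u_J=0$ in all three copies of $x$, then $(x,y,z)$ is not an $(\epsilon,\delta)$-solution for any $y$, $z$, $c\ge0$, $\gamma_2>0$ and $0<\gamma_1\le\Gamma$.
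\end{lemma}

\begin{proof}
Suppose that it is. Since $g$ is constant, problem \eqref{v} separates in $\theta_0$, $\theta'$ and $\lambda$. Write $\theta^*=(\theta_0,\theta')$, and suppress the argument $x$ of $\varphi$.

\emph{Step 1: the proximal step in $y_0$ is short.}
Let $s:=\sigma\varphi'(y_0)$. The function $\sigma\varphi$ is $1$-smooth in $y_0$, so $y_0-s/2$ lies between $y_0$ and $y_0^*$. Using $(y_0-s/2,y')$ in the definition of $\cG$ gives $\delta\ge s^2/4$. Hence $|\varphi'(y_0)|\le1/8$, $|y_0-y_0^*|\le1/4$ and $|y_0|<2$. In particular, $\cN_C(x,y)=\{0\}$.

The point $\theta_0$ lies between $y_0$ and $y_0^*$, and $y_0-\theta_0=\gamma_1\sigma\varphi'(\theta_0)$. So $d:=\theta_0-y_0$ satisfies
\begin{equation}\label{short}
|d|\le\min\{1/4,\ \gamma_1\sigma/8\}\le\ell/4 .
\end{equation}
Since $(y-\theta^*)/\gamma_1=\nabla_yf(x,\theta^*)$, Lemma~\ref{key}(i) shows that
\[
e:=\nabla F(x,y)+c\big(\nabla f(x,y)-\nabla f(x,\theta^*)\big)\quad\text{satisfies}\quad\|e\|\le\epsilon .
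\]

\emph{Step 2: the penalty is large.}
Put $M:=c\sigma d$. By the mean value theorem, the $y_0$-component of $e$ is $1-M\varphi''(\tilde y_0)$ for some $\tilde y_0$. As $\epsilon\le1/2$, we get $M\in[1/3,3]$. By \eqref{short}, $1/c\le1$ and $1/(c\gamma_1)\le\sigma^2$.

Put $\tau:=c(\theta'-y')$. The $y'$-block of $e$ is $e'=y'-\sigma^2\tau$. The optimality condition for $\theta'$ reads $Ax=\sigma^2\theta'+(\theta'-y')/\gamma_1$. Eliminating $y'$ and $\theta'$,
\[
Ax=\sigma^2e'+\Big(\sigma^4+\frac{\sigma^2}c+\frac1{c\gamma_1}\Big)\tau .
\]
Consequently, for every row $k$ of $A$,
\begin{equation}\label{spring}
|(Ax)_k|\le\sigma^2(\epsilon+3|\tau_k|).
\end{equation}

\emph{Step 3: in one copy, the small part has a positive weight.}
The $x^\iota$-block of $e$ is
\[
(A^\top\tau)^\iota+24\epsilon M\,\nabla(P+\omega_\iota Q)(x^\iota/\beta),
\]
where $\omega_\iota$ is the mean of $\cos(s/\ell+2\pi\iota/3)$ over $s\in[y_0,\theta_0]$. At $s=y_0$, one of the three cosines is at least $1/2$. By \eqref{short}, the corresponding $\omega_\iota$ lies in $[1/4,1]$. Fix this copy, and put $\mathsf T:=24\epsilon M\,\nabla(P+\omega_\iota Q)(x^\iota/\beta)$.

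\emph{Step 4: the two ends of each path are close.}
Take a path of this copy, with ends $a,b$ and rows $1,\dots,n$. Along it,
\[
e_a=\mathsf T_a+\tau_1/\sqrt n,\qquad e_{t_k}=\tau_{k+1}-\tau_k\quad(1\le k<n),\qquad e_b=\mathsf T_b-\tau_n/\sqrt n .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{sumforce}
|\mathsf T_a+\mathsf T_b|=\Big|e_a+e_b+n^{-1/2}\sum_{k<n}e_{t_k}\Big|\le\sqrt3\,\epsilon .
\end{equation}
Since $P$ does not depend on $a$, we have $|\mathsf T_a|\le72B_0\epsilon$. Thus
\[
|\tau_k|\le\sqrt n(72B_0+1)\epsilon+\sqrt n\,\epsilon\le72B\sqrt n\,\epsilon\qquad(1\le k\le n).
\]
By \eqref{spring} and $n^2\le\ell/\sigma$,
\[
|x_a-x_b|=\sqrt n\,\Big|\sum_{k=1}^n(Ax)_k\Big|\le217Bn^2\sigma^2\epsilon\le\beta .
\]

Lemma~\ref{large} therefore applies at $x^\iota/\beta$. As $24M/4\ge2$, it gives either $|e_{u_j}|=|\mathsf T_{u_j}|\ge2\epsilon$ for some $j$, or $|\mathsf T_a+\mathsf T_b|\ge2\epsilon$ for some path. The first contradicts $\|e\|\le\epsilon$, and the second contradicts \eqref{sumforce}.
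\end{proof}

\subsubsection*{Hiding the last coordinate}

Order the $x$- and $y'$-coordinates of each copy by stages $j=1,\dots,J$. Stage $j$ lists, for $i=1,\dots,m$, the path
\[
a_{ji},\ y_1',\ t_1,\ y_2',\ \dots,\ t_{n-1},\ y_n',\ b_{ji},
\]
and then $u_j$. Each copy has $N_0:=J(m(2n+1)+1)$ positions, the last being $u_J$.

The function $f$ has the following zero-chain property. If a coordinate, its predecessor and all later coordinates of the same copy vanish, then the partial derivative of $f$ in that coordinate vanishes. For the quadratic terms this holds because they couple only neighbors. For $P$ and $Q$ it follows from \eqref{link} and $\Psi(0)=\chi(0)=\chi'(0)=0$. In the case of $a_{j1}$ with $j\ge2$, the factor $\chi(u_{j-1}/m)$ is zero.

Let $N:=4N_0$. For matrices $U,V$ with $N$ rows and orthonormal columns, put
\[
f_{U,V}(x,y):=\sigma\varphi(U^\top x,y_0)+\frac{\sigma^2}2\|y'\|^2-\langle V^\top y',AU^\top x\rangle,\qquad x,y'\in\R^N .
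\]
After an orthogonal change of variables that preserves $F$, this is $f$ with some unused $x$-coordinates and some zero rows added to $A$. The properties of $f$ and the proof of Lemma~\ref{nosol} are unaffected.

Consider an algorithm that makes fewer than $N_0$ queries. By repeating queries if necessary, regard its output as query number $N_0$. When query $k$ is made, choose the three columns at position $k$. Take them orthonormal, orthogonal to the earlier columns of the same matrix, and orthogonal to the corresponding blocks of queries $1,\dots,k$. The dimension $N$ allows this.

With these choices, all coordinates at positions $k,k+1,\dots$ vanish at query $k$. By the zero-chain property, the answer to query $k$ depends only on the columns at positions up to $k$, so the construction is consistent. The output has $u_J=0$ in all three copies. By Lemma~\ref{nosol}, it is not an $(\epsilon,\delta)$-solution with $\gamma_1\le\Gamma$.

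Finally, $\ell/\sigma=\min\{\Gamma,1/\sigma\}\le\Gamma_\delta$, and so
\[
N_0\ge2Jmn=\Omega\Big(\frac1{\sigma\epsilon^2}\cdot\frac1\ell\cdot\sqrt{\frac\ell\sigma}\Big)
=\Omega\Big(\frac1{\epsilon^2\sigma^2\sqrt{\ell/\sigma}}\Big)
=\Omega\Big(\frac1{\epsilon^2\delta\sqrt{\Gamma_\delta}}\Big).
\]
This proves Theorem~\ref{lower}. \qed

\end{document}
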